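# Connectivity in place of covering numbers in case-based inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Anthony and Ratsaby bound the error of case-based inference under the assumption that the sampled solutions in each mode are connected at a scale $\tau$. Their bounds grow with the covering numbers of the problem and solution spaces. We determine how far connectivity can replace these covering numbers in bounds that hold for all hypotheses.

On any separable metric space, consider classifiers that make $k\ge1$ margin errors on $m$ examples and whose other examples are connected at half the margin scale. Their worst-case error is $(1+o(1))(k/m)\ln\ln(m/k)$ as $m/k\to\infty$.

On a doubling solution space, with a fixed number of modes and a margin scale in $(2\tau,4\tau]$, the original connectivity assumption suffices. For $0<a<1$, the error of the solution classifier is at most $c$ times its empirical margin error plus $O(m^{-a})$, and the least possible coefficient is exactly $c=a^{-1}\ln(1/(1-a))$. With coefficient $1$, the optimal remainder has order $1/\ln m$. The lower bounds come from a tree and from a comb in the plane.

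## 1 Introduction and related work

In case-based inference (CBI), a learner receives a collection of solved problems and must propose a set of credible solutions for each new problem [1]. Anthony and Ratsaby [2] reduce this task to learning two multi-category classifiers, one on problems and one on solutions. They obtain labels by joining nearby solutions and taking connected components. They then apply their sample-width bounds [3] to each classifier.

This analysis needs the sample to be large in two senses. It must connect each mode of the distribution, and its size must exceed the covering numbers of the two spaces. Connectivity is used only to recover the labels. In this paper we ask what connectivity itself implies about generalization. We construct examples that limit any bound based on connectivity, and we prove upper bounds that meet them.

Gottlieb, Kontorovich and Krauthgamer [4] and Kontorovich and Weiss [5] give margin bounds on doubling spaces. These depend on the ratio of the diameter to the margin. Alon, Hanneke, Moran and Waknine [6] recently obtained uniform convergence at the optimal rate and scale in terms of the fat-shattering dimension. Such results measure the size of the space or of the function class. Our bounds involve neither, and they are useful even when the packing number is of order $m/\ln m$.

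The closest earlier work concerns the *missing mass* in a metric space, that is, the probability of falling far from every sample point. Berend and Kontorovich [7] bound its expectation by covering numbers. Maurer [8] gives dimension-free bounds in terms of a Good–Turing estimator and a sequential estimator. He allows $k$ sample points to be discarded by taking a union bound over sub-samples, which introduces a complexity term of order $k\ln m$. We count connected components instead, and show that the price of discarding is then $k\ln\ln(m/k)$.

Connectivity thresholds of random geometric graphs are known for many regular distributions; see Penrose [9] and Penrose, Yang and Higgs [10]. We argue in the other direction, taking connectivity as the hypothesis and assuming no other regularity of the distribution.

Section 2 describes the framework and our results. Section 3 treats general metric spaces, and Section 4 treats doubling spaces. Section 5 constructs the matching lower bounds. Section 6 applies all of these to CBI.

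## 2 Case-based inference and connectivity

### 2.1 Anthony and Ratsaby's framework

Problems and solutions lie in bounded metric spaces $\mathcal X$ and $\mathcal Y$. We take all spaces to be separable and all classifiers to be measurable. Cases are drawn independently from a mixture $Q$ of $K$ distributions on $\mathcal X\times\mathcal Y$, called *modes*. The family $\mathcal Q_\tau$ of [2] is defined by three conditions.

(A) The supports of the modes in $\mathcal Y$ are disjoint.

(B) Points in the supports of different modes are more than $\tau$ apart.

(C) For each $\alpha\in(0,1)$ there is a threshold $m_0^Q(\alpha)$ with the following property. In a sample of any size $m\ge m_0^Q(\alpha)$, with probability at least $1-\alpha$, any two solutions from the same mode are joined by a chain of sampled solutions from that mode with steps of length at most $\tau$.

A hypothesis is a pair $h=[h_1,h_2]$ of classifiers on $\mathcal X$ and $\mathcal Y$. Its credible set for $x$ is $h_2^{-1}(h_1(x))$, and its error is $\mathrm{err}(h)=Q(h_1(X)\ne h_2(Y))$. Let $P_{\mathcal X}$ and $P_{\mathcal Y}$ be the laws of the problem–mode and solution–mode pairs. Measuring the errors of $h_1$ and $h_2$ under these laws, we have
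$$\mathrm{err}(h)\le \mathrm{err}(h_1)+\mathrm{err}(h_2).\tag{1}$$

Until Section 6 we therefore consider a single classifier $h$, and a distribution $P$ on labeled points $z=(x,l)$ with finitely many labels. The distance $d(z,z')$ is the metric distance if the labels agree, and is infinite otherwise.

Call an example $(x,l)$ *wide* for $h$, at margin scale $\gamma$, if $h$ equals $l$ throughout the open ball of radius $\gamma/2$ about $x$. The other examples are *margin errors*, and their proportion in the sample is $\widehat{\mathrm{err}}_\gamma(h)$. This is the empirical margin error of [2], where the margin of a correctly classified point is twice its width.

### 2.2 Our contribution

Join two wide examples when their distance is less than $\gamma/2$, and let $\kappa_\gamma(h)$ be the number of components of the resulting graph. Theorem 3.2 shows that this observable quantity can replace the covering number, without any assumption on $P$. Each of the $k$ margin errors then counts about $\ln\ln(m/k)$ times. Theorem 5.1 shows that this factor is necessary, including its leading constant.

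On doubling spaces we use condition (C) directly. Put
$$j=\left\lceil\frac{\gamma}{2\tau}\right\rceil-1,\qquad\text{so that}\qquad j\tau<\frac\gamma2\le(j+1)\tau .$$
For $j\ge1$ and $0<a<1$, define
$$c_j(a)=\frac ja\,\ln\frac1{1-a/j}.$$
With $K$, $\gamma/\tau$ and the doubling constant fixed, Theorems 4.1 and 4.2 give
$$\mathrm{err}(h)\le c_j(a)\,\widehat{\mathrm{err}}_\gamma(h)+O(m^{-a}),\qquad \mathrm{err}(h)\le\widehat{\mathrm{err}}_\gamma(h)+O(1/\ln m).$$
Theorem 5.2 shows that neither the coefficient in the first bound nor the order of the remainder in the second can be improved, even in the plane. For example, if $2\tau<\gamma\le4\tau$, the best coefficient compatible with a remainder $O(1/\sqrt m)$ is $\ln4$. If $\gamma\le2\tau$, no coefficient gives a polynomially small remainder.

The bounds of [2] apply to every hypothesis, and hence to every learning algorithm. Our lower bounds concern guarantees of this kind. They do not rule out better guarantees for a particular algorithm.

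## 3 Multi-category classification on a general metric space

The *$\rho$-graph* of a list of labeled points joins two entries when their distance is less than $\rho$. A set of entries is *$r$-detached* if, for some $\rho>0$, it is a union of at most $r$ components of the $\rho$-graph.

**Lemma 3.1** *Let $s\ge1$. A list of $n+s$ points has at most $(r+s)\binom{r+s}{r}$ sets of size $n$ that are $r$-detached.*

**Proof:** A $\rho$-graph that yields such a set has at most $r+s$ components. The partitions into components are nested as $\rho$ varies, so at most $r+s$ partitions are relevant.

Fix one, with $p$ parts. The sets it yields all have $n$ entries, so they form an antichain when regarded as sets of parts. A set with $i$ parts has $i\le r$ and $p-i\le s$, whence $\binom pi\le\binom{r+s}r$. The LYM inequality says that the sum of $1/\binom pi$ over an antichain is at most $1$. So the partition yields at most $\binom{r+s}r$ sets. □

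For $\epsilon,\delta\in(0,1)$, define
$$F(k,\kappa,\delta)=\frac1{1-\epsilon}\left(k\ln\ln\frac{6m}k+(\kappa+2k+3)\ln\frac{20}\epsilon+\ln\frac1\delta\right),$$
where the first term is zero when $k=0$.

**Theorem 3.2** *Let $P$ be any distribution on labeled points of a separable metric space, and fix $\epsilon,\delta\in(0,1)$. With probability at least $1-\delta$ over a sample of size $m$, for all $h$ and all $\gamma>0$,*
$$\mathrm{err}(h)\le\frac1m\,F\big(m\,\widehat{\mathrm{err}}_\gamma(h),\ \kappa_\gamma(h),\ \delta\big).$$

The proof bounds a moment of the error by adding test points and using exchangeability. This device is standard; Hanneke and Kontorovich [11] give a recent application. The additional observation here is that only discarded points near the test points need to be accounted for.

**Proof:** Let the sample be $z_1,\dots,z_m$. Fix integers $0\le k\le m$ and $\kappa\ge0$, and put $r=\kappa+k$. Call $(\rho,I)$ *admissible* if $I\subseteq[m]$, $|I|\ge m-k$, and the $\rho$-graph of $(z_i)_{i\in I}$ has at most $\kappa$ components. Let
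$$U=\sup_{(\rho,I)\text{ admissible}}P\{z:\ d(z,z_i)\ge\rho\text{ for all }i\in I\},$$
with $U=0$ if there is no admissible pair. Rational $\rho$ suffice, so $U$ is measurable. A misclassified point is at distance at least $\gamma/2$ from every wide example. Hence $\mathrm{err}(h)\le U$ whenever $h$ has $k$ margin errors and $\kappa_\gamma(h)=\kappa$.

Let $s$ be an integer with $\max(k,1)\le s\le m$, and let $T$ be a list of $s$ further independent points. Then $\mathbb EU^s$ is at most the probability that some admissible $(\rho,I)$ has $d(z_i,T)\ge\rho$ for all $i\in I$. On this event, put $J=\{i:d(z_i,T)\ge\rho\}$. This set is obtained from $I$ by adding at most $k$ indices, so it is $r$-detached in the list $(z_J,T)$.

Put $\Lambda=2s\ln(6m/s)$ and
$$\rho_T=\sup\{\rho\ge0:\ P(d(z,T)<\rho)\le\Lambda/m\}.$$
There are two cases.

Suppose first that $\rho>\rho_T$. The region $\{z:d(z,T)\le\rho_T\}$ then has probability at least $\Lambda/m$ and contains at most $k$ sample points. It depends only on $T$, so this case has probability at most $2^ke^{-\Lambda/2}\le s!/m^s$.

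Suppose next that $\rho\le\rho_T$. The points outside $J$ then lie in $\{z:d(z,T)<\rho_T\}$, which has probability at most $\Lambda/m$. For a fixed $J$ of size $m-i$, these $i$ points are independent of $(z_J,T)$. By exchangeability and Lemma 3.1, this case has probability at most
$$\sum_{i=0}^k\binom mi\left(\frac\Lambda m\right)^i\frac{(r+s)\binom{r+s}r}{\binom{m-i+s}s}\le\frac{s!}{m^s}\,(r+s)\binom{r+s}r\sum_{i=0}^k\frac{\Lambda^i}{i!}.$$

Adding the two cases and applying Markov's inequality,
$$\Pr(mU\ge s)\le2\,\frac{s!}{s^s}\,(r+s)\binom{r+s}r\sum_{i=0}^k\frac{\Lambda^i}{i!}.$$
Write $x=\epsilon/5$ and $\ell=\ln(6m/k)$, with $\ell^k=1$ when $k=0$. We use the estimates
$$r+s\le2^rs,\qquad\binom{r+s}r\le x^{-r}(1-x)^{-s}\le x^{-r}e^{2xs},$$
$$s\,\frac{s!}{s^s}\le es^2e^{-s}\le x^{-2}e^{2xs-s},\qquad\sum_{i=0}^k\frac{\Lambda^i}{i!}\le\left(\frac{2\ell}x\right)^ke^{xs}.$$
Together they give
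$$\Pr(mU\ge s)\le2^{-r-2}\,(20/\epsilon)^{r+k+2}\,\ell^k\,e^{-(1-\epsilon)s}.$$

Take $s=\lfloor F(k,\kappa,\delta)\rfloor$, which is at least $\max(k,1)$. If $s>m$, the event $mU\ge s$ is empty. Otherwise its probability is at most $\delta2^{-k-\kappa-2}$. Summing over $k$ and $\kappa$ completes the proof. □

Wide examples in different components are at metric distance at least $\gamma/2$, so $\kappa_\gamma(h)$ is at most the $\gamma/12$-covering number. The case $k=0$ therefore implies Theorem 4.1 of [2] up to a constant factor, and removes its dependence on $K$ and on the diameter.

## 4 Multi-category classification on a doubling space

A metric space has *doubling constant* $M$ if every ball can be covered by $M$ balls of half its radius. Say that $P$ is *$(\tau,K,m)$-connected* if the following holds for every $m'\ge m$: with probability at least $1/2$, joining $m'$ independent labeled points whenever $d\le\tau$ gives a graph with at most $K$ components. Condition (C) gives this property for $P_{\mathcal Y}$ whenever $m\ge m_0^Q(\alpha)$ for some $\alpha\le1/2$.

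**Theorem 4.1** *Let $P$ be $(\tau,K,m)$-connected on a bounded space with doubling constant $M$, where $1\le K<m$. Fix $\gamma>2\tau$ and $a,\delta\in(0,1)$. With probability at least $1-\delta$ over a sample of size $m$, for all $h$,*
$$\mathrm{err}(h)\le c_j(a)\,\widehat{\mathrm{err}}_\gamma(h)+C\left(\left(\frac Km\right)^a+\frac{\ln(1/\delta)}m\right),$$
*where $C$ depends only on $M$, $\gamma/\tau$ and $a$.*

**Theorem 4.2** *Under the same assumptions, with probability at least $1-\delta$, for all $h$,*
$$\mathrm{err}(h)\le\widehat{\mathrm{err}}_\gamma(h)+\frac C{\ln(m/K)}+\sqrt{\frac{\ln(1/\delta)}{2m}},$$
*where $C$ depends only on $M$ and $\gamma/\tau$.*

In the proofs, $C$ denotes constants with these dependencies, and its value may change from line to line.

### 4.1 From classifiers to cells

We begin with a discretization of the kind used for random geometric graphs [9]. Put $\rho=(\gamma/2-j\tau)/(j+2)$. The Voronoi partition of a maximal $\rho/2$-separated set has finitely many parts, each of diameter at most $\rho$. A *cell* is one of these parts together with a label. Two distinct cells are *adjacent* if they contain labeled points at distance at most $\tau$. The degrees of this graph are bounded by some $\Delta\ge1$ depending only on $M$ and $\gamma/\tau$.

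For a set $A$ of cells, let $\mu(A)=mP(A)$ be its *mass* and let $N(A)$ be its number of sample points. Let $A^i$ be the set of cells within graph distance $i$ of $A$.

Suppose $A$ consists of the cells containing a labeled point misclassified by $h$. Every point of $A^j$ is within distance $j\tau+(j+1)\rho<\gamma/2$ of a misclassified point, so all sample points in $A^j$ are margin errors. Thus, for $c\ge1$ and all $h$,
$$m\big(\mathrm{err}(h)-c\,\widehat{\mathrm{err}}_\gamma(h)\big)\le\Psi_c:=\max_A\big(\mu(A)-cN(A^j)\big).\tag2$$

The quantity $\Psi_c$ is non-negative and cannot increase when points are added. A Poisson variable with integer mean $m$ has median $m$. Hence the expectation and upper tail probabilities of $\Psi_c$ for $m$ points are at most twice those for a Poisson$(m)$ number of points. We work with the Poisson sample, for which the cell counts are independent. Call a cell *occupied* if it contains a sample point and *vacant* otherwise. The connectivity assumption gives
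$$\Pr(\text{the occupied cells form at most }K\text{ components})\ge1/4.\tag3$$

A non-empty set of cells is *linked* if it becomes connected when cells at graph distance at most $2j$ are joined. Encoding a spanning tree by a walk shows that a given cell lies in at most $\Gamma^r$ linked sets of size $r$, where $\Gamma=\Gamma(\Delta,j)$. Define
$$b(A)=\min_{1\le i\le j}\mu(A^i\setminus A^{i-1}),\qquad p_A=(1-e^{-\mu(A)})\,e^{-b(A)}.$$
So $p_A$ is the probability that $A$ contains a sample point and the lightest of its $j$ surrounding layers is vacant.

**Lemma 4.3** *The sum of $p_A$ over linked sets with at most $R$ cells is at most $C_RK$, where $C_R$ depends only on $R$, $\Delta$ and $j$.*

**Proof:** For each such $A$, the set $A^j$ meets the $j$-neighborhoods of boundedly many others. By greedy coloring, the sets fall into boundedly many families, within each of which the $j$-neighborhoods are disjoint.

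In one family the events defining $p_A$ are independent. Each event that occurs gives a component of occupied cells inside $A^j$, and these components are distinct. Let $\sigma$ be the sum of $p_A$ over the family. If $\sigma>K$, then (3) and Chebyshev's inequality give $1/4\le\sigma/(\sigma-K)^2$. Hence $\sigma\le2K+4\le6K$. □

Call a cell $v$ *$t$-thin* if $\mu(\{v\}^1)\le t$. For such a cell, $p_{\{v\}}\ge\mu(v)e^{-t}$. Lemma 4.3 therefore implies
$$\mu(\text{all }t\text{-thin cells})\le CKe^t.\tag4$$

### 4.2 Polynomial rates

**Proof of Theorem 4.1:** Put $\theta=a/j$ and $c=c_j(a)$, so that $c>1$ and $1-e^{-c\theta}=\theta$. Write $g_A=\mu(A)-cN(A^j)$. The Poisson generating function gives
$$\mathbb Ee^{\theta g_A}=e^{-\theta\mu(A^j\setminus A)}\le e^{-ab(A)},\qquad\mathbb Ee^{\theta g_A/2}\le e^{-\beta\mu(A^j)},\tag5$$
where $\beta=1-\sqrt{1-\theta}-\theta/2>0$.

Choose $t_0\ge1$ with $\Gamma e^{-\beta t_0/(\Delta+1)}\le1/2$, and let $t=t_0+(1-a)\ln(m/K)$. Let $\Psi'$ be the maximum of $g_A$ over sets with no $t$-thin cell. By (4),
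$$\Psi_c\le\Psi'+Cm^{1-a}K^a.$$

Every set splits into maximal linked subsets. Their $j$-neighborhoods are disjoint, and $g$ is additive over them. Put $f_A=(e^{\theta g_A/2}-1)_+$. Then
$$e^{\theta\Psi'/2}\le\sum_{\mathcal F}\prod_{A\in\mathcal F}f_A,$$
where $\mathcal F$ ranges over families of linked sets that have no thin cell and have disjoint $j$-neighborhoods. The factors in each product are independent, so
$$\ln\mathbb Ee^{\theta\Psi'/2}\le\sum_A\mathbb Ef_A,\tag6$$
the sum being over linked sets with no thin cell. Fix an integer $R\ge(\Delta+1)/(\beta(1-a))$. We split the sum into three parts.

*Sets with more than $R$ cells.* A set of $r$ non-thin cells has $\mu(A^j)\ge rt/(\Delta+1)$. In particular, there are at most $(\Delta+1)m$ non-thin cells. By the second part of (5), these sets contribute at most
$$(\Delta+1)m\sum_{r>R}\left(\Gamma e^{-\beta t/(\Delta+1)}\right)^r\le(\Delta+1)K.$$

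*Sets with at most $R$ cells and $\mu(A)<1$.* Here $f_A$ vanishes unless $N(A^j)=0$, and $f_A\le\mu(A)$. So $\mathbb Ef_A\le\mu(A)e^{-\mu(A^j)}\le p_A$. By Lemma 4.3, these sets contribute at most $CK$.

*Sets with at most $R$ cells and $\mu(A)\ge1$.* Each cell lies in boundedly many of these sets, so there are at most $Cm$ of them. The first part of (5) gives $\mathbb Ef_A\le e^{-ab(A)}\le(2p_A)^a$. By Hölder's inequality and Lemma 4.3, they contribute at most $Cm^{1-a}K^a$.

Thus (6) is at most $Cm^{1-a}K^a$. By Markov's inequality, $\Psi_c\le C(m^{1-a}K^a+\ln(2/\delta))$ except with probability $\delta/2$. Returning to a sample of size $m$ and using (2) proves the theorem. □

### 4.3 Coefficient one

When $c=1$, the equation $1-e^{-c\theta}=\theta$ has no positive solution, and a different argument is needed. We show that the cell graph contains, fractionally, on the order of $\ln(m/K)$ disjoint forests with few components on average. This reduces the problem to one about a random walk.

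Put $D=\ln(m/K)$, $\omega=D/(2\Delta+2)$ and $\lambda=\omega/7$. We may assume $\lambda\ge1$, since otherwise Theorem 4.2 is trivial for large $C$.

Call a cell *heavy* if its mass is at least $\omega$. Assign each non-heavy cell that has a heavy neighbor to one such neighbor. A heavy cell and the cells assigned to it form a *star*, with the heavy cell as its center. Let $V$ be the union of the stars and $V'$ the set of remaining cells. The cells of $V'$ are $(D/2)$-thin, so
$$|V|\le Cm/D,\qquad\mu(V')\le C\sqrt{mK}.\tag7$$
Give an edge $uv$ within $V$ the weight $w(uv)=\min(\mu(u),\mu(v))$.

**Lemma 4.4** *There is $p_0\le C\sqrt{mK}$ such that, for every partition of the stars into $p$ groups, the edges between groups have total weight at least $\lambda(p-p_0)$.*

**Proof:** Take $p_0=C_0\sqrt{mK}$ with $C_0$ large. If the assertion fails, then $p>p_0$ and the total weight is less than $\lambda p$.

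For group $i$, let $Z_i$ consist of a lighter end of each edge from that group to another, together with the cells of $V'$ adjacent to the group. Then
$$\sum_i\mu(Z_i)\le2\lambda p+\Delta\mu(V')\le3\lambda p.$$
So at least $p/2$ groups have $\mu(Z_i)\le6\lambda<\omega$. We consider only these groups, and choose a heavy cell $v_i$ in each. None of the sets $Z_i$ under consideration contains a heavy cell.

Let $S$ count the groups for which $v_i$ is occupied and $Z_i$ is vacant. Each such group contains an entire component of occupied cells. We have $\mathbb ES\ge pe^{-6\lambda}/4$. A cell $v$ lies in at most $\Delta+1$ sets $Z_i$, and its occupancy indicator has variance at most $\min(\mu(v),1)$. The Efron–Stein inequality therefore gives
$$\operatorname{Var}S\le3(\Delta+1)^2\lambda p+p.$$
Since $e^{13\lambda}\le\sqrt{m/K}$, we have $p\ge C_0Ke^{13\lambda}$. For large $C_0$, it follows that $\mathbb ES\ge2K$ and
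$$\Pr(S\le K)\le\frac{4\operatorname{Var}S}{(\mathbb ES)^2}\le\frac{C\lambda e^{12\lambda}}p<\frac14.$$
This contradicts (3). □

Write $\xi=\mu-N$. For a union $U$ of stars, let $w(\partial U)$ be the total weight of edges from $U$ to $V\setminus U$. The next proof replaces trees by paths using depth-first order, an idea used in graph prediction by Herbster, Lever and Pontil [12].

**Lemma 4.5** *For every $\eta>0$, with $U$ ranging over unions of stars,*
$$\mathbb E\max_U\big(\xi(U)-\eta\,w(\partial U)\big)\le\eta\lambda p_0+\frac m{2\eta\lambda}.$$

**Proof:** Contract the stars, obtaining a multigraph with $n$ vertices and edge set $E$. Edmonds' theorem [13] states that, for $u\in\mathbb R_{\ge0}^E$, the maximum of $x(E)$ over convex combinations $x\le u$ of indicator vectors of forests equals
$$\min_{E'\subseteq E}\big(n-p(E')+u(E\setminus E')\big),$$
where $p(E')$ is the number of components of the spanning subgraph with edge set $E'$. For $u=w/\lambda$, Lemma 4.4 shows that this is at least $n-p_0$. So there is a random spanning forest, independent of the sample, that contains each edge $e$ with probability at most $w(e)/\lambda$ and has at most $p_0$ trees on average.

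List the stars tree by tree, in depth-first order. Let $\iota(U)$ be the number of maximal runs of members of $U$ in this list. A depth-first traversal crosses each edge twice. Hence $\iota(U)$ is at most the number of trees plus the number of forest edges leaving $U$, and its average over forests is at most $p_0+w(\partial U)/\lambda$. With $\ell=\eta\lambda$, it now suffices to prove, for each fixed list, that
$$\mathbb E\max_U\big(\xi(U)-\ell\,\iota(U)\big)\le\frac m{2\ell}.$$

The partial sums $S_0=0,S_1,\dots,S_n$ of $\xi$ along the list form a martingale with $\mathbb ES_n^2\le m$. Let $H(x)$ be its number of upcrossings of $[x,x+\ell]$. A run with increment $y>\ell$ contains such an upcrossing for all $x$ in an interval of length $y-\ell$. So the maximum is at most $\int H(x)\,dx$. By Doob's upcrossing inequality,
$$\mathbb E\int H(x)\,dx\le\frac1\ell\int\big(\mathbb E(S_n-x)_+-(-x)_+\big)\,dx=\frac{\mathbb ES_n^2}{2\ell},$$
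as required. □

**Proof of Theorem 4.2:** At a cost of $\mu(V')$, we may restrict the maximum defining $\Psi_1$ to sets $A\subseteq V$. For such a set, put $B=A^1\cap V$. Then
$$\mu(A)-N(A^j)\le\xi(B)-\mu(B\setminus A).$$

Let $U\subseteq B$ be the union of the stars whose centers lie in $A$. A cell of $A\setminus U$ is lighter than its center, and that center lies in $B\setminus A$. Hence
$$\mu(B\setminus U)\le(\Delta+1)\,\mu(B\setminus A).$$
An edge from $u\in U$ to $v\in V\setminus U$ has either $u\in B\setminus A$ or $v\in B\setminus U$. Hence
$$w(\partial U)\le\Delta(\Delta+2)\,\mu(B\setminus A).$$
With $\eta=(\Delta+2)^{-2}$, these inequalities give $\mu(B\setminus A)\ge\eta\mu(B\setminus U)+\eta w(\partial U)$. It follows that
$$\Psi_1\le\mu(V')+\sum_{v\in V}\big(\xi(v)-\eta\mu(v)\big)_++\max_U\big(\xi(U)-\eta\,w(\partial U)\big).$$

Since $(x-y)_+\le x^2/(4y)$ for $y>0$, each term of the sum has expectation at most $1/(4\eta)$. By (7) and Lemma 4.5,
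$$\mathbb E\Psi_1\le C\left(\frac mD+D\sqrt{mK}\right)\le\frac{Cm}D.$$
The same holds, with $C$ doubled, for a sample of size $m$. Changing one of its points changes $\Psi_1$ by at most $1$. McDiarmid's inequality and (2) now give the theorem. □

## 5 Lower bounds

In the examples of this section every point has label $1$, and classifiers take values in $\{1,2\}$. As before, mass means $m$ times probability. Each example has many small regions attached to the rest of the support through narrow passages. A classifier can be wrong on one of these regions at little empirical cost if both the region and its passage happen to be undersampled.

### 5.1 A tree

**Theorem 5.1** *For every $\epsilon\in(0,1)$ there is $R_0$ such that the following holds for all positive integers $m,k$ with $m/k\ge R_0$. There is a distribution on a finite tree metric for which, with probability at least $1-\epsilon$, some $h$ has exactly $k$ margin errors at scale $\gamma=4$, has $\kappa_\gamma(h)=1$, and satisfies*
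$$\mathrm{err}(h)\ge(1-\epsilon)^2\,\frac km\ln\ln\frac mk.$$

**Proof:** Put $\ell=\ln(m/k)$, $L=(1-\epsilon)\ln\ell$ and $n=\lceil ke^{\ell/2}\ell^{-\epsilon/2}\rceil$. Limits are taken as $\ell\to\infty$, uniformly in $k$.

The tree has unit edges and consists of a center with $n$ legs. Each leg has a *neck* of mass $\ell/2$, adjacent to the center, and a *tip* of mass $L$, adjacent to the neck. The legs have total mass $o(m)$. The center receives the remaining mass, so it is sampled with probability $1-o(1)$.

Call a leg *cheap* if its neck contains exactly one sample point and its tip contains none. Since $\ell\le\ln m$, this has probability
$$p=\frac\ell2\left(1-\frac{\ell/2+L}m\right)^{m-1}=(1+o(1))\,\tfrac12\,\ell^{\epsilon}e^{-\ell/2}.$$
The same calculation shows that two given legs are both cheap with probability $(1+o(1))p^2$. As $np/k\to\infty$, Chebyshev's inequality gives at least $k$ cheap legs with probability $1-o(1)$.

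Let $s$ be the number of sample points on tips whose necks are vacant. Then
$$\mathbb Es=nL\left(1-\frac\ell{2m}\right)^{m-1}=o(k),$$
so $s\le\epsilon k$ with probability $1-o(1)$.

Let $h$ equal $2$ on all tips with vacant necks and on the tips of $k-s$ cheap legs, and let it equal $1$ elsewhere. The margin errors are the sample points on these legs, and there are $s+(k-s)=k$ of them. Every other leg has an occupied neck, so the wide examples are connected through the center. Finally, $\mathrm{err}(h)\ge(k-s)L/m\ge(1-\epsilon)kL/m$. □

### 5.2 A comb

**Theorem 5.2** *Fix the ratio $\gamma/\tau$, and hence $j$. For each assertion below there are scales $\tau_m$ and one-mode distributions $P_m$ on the unit square that satisfy (C) with $m_0(1/\ln m)\le m$, such that the assertion holds for a sample of size $m$ with probability tending to $1$.*

*(i) Let $j\ge1$, $0<a<1$ and $0\le c<c_j(a)$. For a constant $a_0<a$, some $h$ has $\mathrm{err}(h)\ge c\,\widehat{\mathrm{err}}_\gamma(h)+m^{-a_0}$.*

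*(ii) Let $j\ge1$. For a constant $c_0>0$, some $h$ has $\mathrm{err}(h)\ge\widehat{\mathrm{err}}_\gamma(h)+c_0/\ln m$.*

*(iii) Let $j=0$, that is, $\gamma\le2\tau$. For a constant $c_0>0$, some $h$ has $\widehat{\mathrm{err}}_\gamma(h)=0$ and $\mathrm{err}(h)\ge c_0/\ln m$.*

**Proof:** Put $L=\ln m$. For a parameter $y>0$, let
$$n=\left\lfloor\frac m{(2j+1+y)L}\right\rfloor,\qquad\tau=\frac1{(j+1)n}.$$
The *spine* consists of the points $(i\tau,0)$ for $1\le i\le(j+1)n$. For $1\le i\le n$, the $i$th *tooth* consists of the points $((j+1)i\tau,l\tau)$ for $1\le l\le j+1$, and its highest point is its *tip*. Give each tip mass $yL$ and every other point of the comb mass $L$. Add any remaining mass to one spine point.

A sample is connected with steps at most $\tau$ once it contains every point other than the tips. For a sample of size $m'\ge m$, this fails with probability at most $(m/L)e^{-Lm'/m}$. That is at most $1/\ln m$, and it tends to zero as $m'\to\infty$. So (C) holds as claimed.

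The count $N_i$ on tooth $i$ is binomial with mean $(j+y)L$. For a threshold $u$, let $W=\{i:N_i\le u\}$. Let $h$ equal $2$ on the tips of the teeth in $W$, and $1$ elsewhere. The points of the comb at distance less than $\gamma/2$ from a tip are exactly those of its tooth. Therefore
$$m\,\mathrm{err}(h)=yL\,|W|,\qquad m\,\widehat{\mathrm{err}}_\gamma(h)\le u\,|W|.\tag8$$
Multinomial counts are negatively associated, so $\operatorname{Var}|W|\le\mathbb E|W|$. In each case below $\mathbb E|W|\to\infty$, and hence $|W|\ge\mathbb E|W|/2$ with probability tending to $1$.

(i) Put $q=1-a/j$ and $\phi=1-q+q\ln q>0$. For $a'$ close to $a$, let $y=a'/\phi-j$. When $a'=a$,
$$\frac y{q(j+y)}=\frac{1-j\phi/a}q=\frac{-\ln q}{1-q}=c_j(a).$$
We can therefore fix $a'<a$ such that $y>cq(j+y)$. Take $u=q(j+y)L$. By Stirling's formula,
$$\Pr(N_i=\lfloor u\rfloor)=m^{-(j+y)\phi+o(1)}=m^{-a'+o(1)}.$$
So $\mathbb E|W|\ge m^{1-a'-o(1)}$, and (8) proves (i) for any $a_0\in(a',a)$.

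(ii) Take $y=L$ and $u=L^2-L$. By the central limit theorem, $\Pr(N_i\le u)$ tends to $\Phi(-j-1)>0$, where $\Phi$ is the standard normal distribution function. Thus $\mathbb E|W|$ has order $m/L^2$. By (8), the error exceeds the empirical margin error by at least $L|W|/m$.

(iii) Take $y=1/L$ and $u=0$. Then $\Pr(N_i=0)\to1/e$ and $n\sim m/L$, and (8) gives the result. □

Theorems 4.1 and 4.2 fail without the doubling assumption. This follows from an example like the one Maurer [8] uses to show that missing mass need not concentrate. Take a star with unit edges and $m^2$ equally likely leaves, give its center mass $\ln m$, and let $\tau=1$ and $\gamma=3$. The sample is connected whenever it contains the center, so (C) holds with $m_0(1/m)\le m$. The classifier that is wrong on every unsampled leaf has error $1-o(1)$. Its only margin errors are at the center, and with high probability there are $O(\ln m)$ of them.

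## 6 Error bounds for learning CBI

We return to pairs $h=[h_1,h_2]$. Empirical quantities now refer to the two auxiliary samples of [2]. In these, a case is labeled by the component of its solution in the graph joining sampled solutions at distance at most $\tau$.

**Theorem 6.1** *Let $Q\in\mathcal Q_\tau$ have $K$ modes, fix $\epsilon,\delta\in(0,1)$, and let $m\ge m_0^Q(\delta/3)$. With probability at least $1-\delta$, for all $h$ and all $\gamma_1,\gamma_2>0$,*
$$\mathrm{err}(h)\le E_1+E_2,\qquad E_i=\frac1mF\big(m\,\widehat{\mathrm{err}}_{\gamma_i}(h_i),\ \kappa_{\gamma_i}(h_i),\ \delta/3\big).$$
*Suppose also that $\mathcal Y$ is doubling, that $K<m$, and that $\gamma_2>2\tau$ is fixed in advance. Then the statement remains true with $E_2$ replaced by the bound of Theorem 4.1, or by that of Theorem 4.2, for $h_2$ at scale $\gamma_2$ with confidence parameter $\delta/3$.*

**Proof:** Labeled by their true modes, the problems form an i.i.d. sample from $P_{\mathcal X}$ and the solutions form an i.i.d. sample from $P_{\mathcal Y}$. Apply the relevant theorem to each, with failure probability $\delta/3$. For the second assertion, (C) shows that $P_{\mathcal Y}$ is $(\tau,K,m)$-connected.

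By (A)–(C), with probability at least $1-\delta/3$ the auxiliary labels equal the true modes up to renaming. Renaming the values of both classifiers in the same way does not change $\mathrm{err}(h)$. The bounds hold for all classifiers, so the renaming may depend on the sample. The result follows from (1). □

The same replacement is available for $E_1$ if $\mathcal X$ is doubling and $P_{\mathcal X}$ is $(\tau',K,m)$-connected for some $\tau'<\gamma_1/2$, with $\gamma_1$ fixed in advance. This is an additional assumption, since (C) concerns only solutions.

The lower bounds also hold in the CBI model. Take $\mathcal Y$ and its distribution from Section 5, with a single mode. Let $\mathcal X=\{0,1\}$, let the problem always be $0$, and put $h_1(0)=1$ and $h_1(1)=2$. Then $h_1$ has no margin errors at scale $1$, and $\mathrm{err}(h)=\mathrm{err}(h_2)$. For the tree, take $\tau=4$, so that (A)–(C) hold with $m_0^Q=1$. For the comb, Theorem 5.2 supplies (C). Hence the leading constant of the iterated logarithm, the coefficient $c_j(a)$, and the order $1/\ln m$ are all best possible in Theorem 6.1.

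## 7 Conclusions

Anthony and Ratsaby introduced connectivity as a way of labeling a case base. We have shown that it also controls generalization, so that covering numbers can be removed from their bounds, and our examples show what the removal costs.

On a general metric space, a bound in terms of the components of the wide examples must multiply the number of margin errors by $\ln\ln(m/k)$. On a doubling solution space with $\gamma>2\tau$, condition (C) gives a remainder $O(m^{-a})$ precisely when the coefficient of the empirical margin error is at least $c_j(a)$. With coefficient one it gives a remainder of order $1/\ln m$.

Our examples have one mode. We have not determined the optimal dependence of the remainders in Section 4 on a growing number of modes, or on the doubling constant.
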